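# A Classification of the Convexity Parameters of Nearly Cone-Convex Functions on Convex Domains

Claude

*Autonomous unpublished manuscript*

Let $f$ be a function on a convex domain whose values are ordered by a convex cone $K$ containing zero. It is nearly $K$-convex if it satisfies the convexity inequality for at least one weight $a\in\,]0,1[$. We determine all possible sets of such weights: they are exactly the sets whose odds $a/(1-a)$ form a semifield of positive real numbers. All of them are attained by one analytic curve in $C[0,1]$, with cones lying between the usual positive cone and its interior. Hence Kuhn's theorem, by which the weights of a real-valued function are the trace of a field on $]0,1[$, does not extend to all cones. We prove that it does extend to closed cones in arbitrary topological linear spaces and to all cones in finite-dimensional spaces. For the positive cone of a vector lattice it holds if and only if there is no chain of positive elements, indexed by the rationals, in which each element is infinitely smaller than the later ones. If there is such a chain, then every countable semifield occurs.

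Keywords: Nearly convex functions, cone-convex functions, Kuhn's theorem, semifields, non-Archimedean orders

Mathematics Subject Classification: 26B25, 39B62, 52A07, 46A40, 12K10.

## 1. Introduction

Two of the concepts in the scheme of W. W. Breckner and G. Kassay [1] differ only by a quantifier. A $K$-convex function satisfies the convexity inequality for every weight in $]0,1[$, while a nearly $K$-convex function satisfies it for some weight. The resulting implication is part of [1, Theorem 4.1], and its converse is refuted in [1, Remark 4.3] by the identity mapping of a nonconvex set. This example does not tell how much of the converse survives on a convex domain, that is, which further weights are forced by the given ones.

For real-valued functions the answer is due to N. Kuhn [11]. If the set of valid weights is not empty, then it equals $F\cap\,]0,1[$ for a subfield $F$ of $\mathbb R$. Every subfield occurs (R. Ger [7]). Kuhn's proof uses the abstract Hahn–Banach theorem of G. Rodé [17]. By scalarization, his result carries over to closed convex cones in locally convex spaces. Z. Daróczy and Zs. Páles [3] obtained the weight $1/2$ from an elementary identity, and their argument works for every convex cone (see [2] for set-valued functions). Later work treats one-sided inequalities for extended real-valued functions [9], functions on groups [6], and support theorems in ordered ranges satisfying completeness conditions [14]. We know of no earlier description of the possible sets of weights for general cones.

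The aim of this paper is to give that description for functions on convex domains. In Section 2 we show that the odds of the valid weights always form a semifield, and we construct an example for every semifield. Thus this partial converse of the implication in [1] cannot be improved, even for analytic functions and for pointed cones with nonempty interior in a Banach space.

In Section 3 we compute the weights forced by a single weight $a$. They fill $\mathbb Q(a)\cap\,]0,1[$ exactly when $a$ is algebraic and has no other conjugate in $]0,1[$. There is also a consequence for real-valued functions: for all other $a$, some of the inequalities given by Kuhn's theorem do not follow from finitely many instances of the inequality with weight $a$.

The last two sections concern a fixed cone. In Section 4 we prove that Kuhn's conclusion can fail only if the Archimedean axiom fails along a whole chain of the order type of $\mathbb Q$. The proof uses neither Kuhn's nor Rodé's theorem. In Section 5 we show that for vector lattices this necessary condition is also sufficient, while for general cones it is not.

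In what follows $X$ and $Y$ are real topological linear spaces, $D$ is a nonempty **convex** subset of $X$, and $K$ is a convex cone in $Y$. All convex cones are assumed to contain the zero-element, which is denoted by $o$. The topologies matter only where they are mentioned, so the other statements apply to arbitrary real linear spaces. For $y,z\in Y$ we write $y\le z$ if $z-y\in K$. The cone $K$ is *pointed* if $K\cap(-K)=\{o\}$. The interior and the closure of a set $M$ are denoted by $\operatorname{int}M$ and $\operatorname{cl}M$.

## 2. Convexity Parameters of Functions

Given $f:D\to Y$, $a\in[0,1]$ and $x_1,x_2\in D$, we set

$$\Delta_f(a;x_1,x_2)=(1-a)f(x_1)+af(x_2)-f((1-a)x_1+ax_2).$$

The elements of

$$T_K(f)=\{a\in\,]0,1[\ \mid \forall x_1,x_2\in D\ :\ \Delta_f(a;x_1,x_2)\in K\}$$

are called the *convexity parameters* of $f$. By [1, Theorem 4.7], the function $f$ is:

(a) *$K$-convex* if and only if $T_K(f)=\,]0,1[$;

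(b) *nearly $K$-convex* if and only if $T_K(f)\ne\emptyset$.

By a *semifield* we mean a nonempty subset $P$ of $]0,\infty[$ that is closed under addition, multiplication and division. Every semifield contains the positive rationals. We associate with $P$ the set

$$T(P)=\{a\in\,]0,1[\ \mid a/(1-a)\in P\}=\{a\in P\mid 1-a\in P\}.$$

If $P$ consists of all positive elements of a subfield $F$ of $\mathbb R$, then $T(P)=F\cap\,]0,1[$.

**Theorem 2.1.** *Let $f:D\to Y$ be nearly $K$-convex, and let $P=\{a/(1-a)\mid a\in T_K(f)\}$. Then the following assertions hold:*

1. *$P$ is a semifield.*
2. *For all $p_1,\dots,p_n\in P$ and all $x_1,\dots,x_n\in D$ one has*

$$\Big(\sum_i p_i\Big)\,f\Big(\frac{\sum_i p_ix_i}{\sum_i p_i}\Big)\le\sum_i p_if(x_i).\tag{2.1}$$

**Proof.** Call a finite family $(p_i)$ of positive numbers *admissible* if (2.1) holds for every choice of the points $x_i\in D$. A pair $(p_1,p_2)$ is admissible exactly when $p_2/p_1\in P$. Three operations preserve admissibility.

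*Products.* If $(p_i)$ and $(q_j)$ are admissible, then so is $(p_iq_j)_{i,j}$. Indeed, after normalizing both families to have sum $1$, we get

$$f\Big(\sum_i p_i\sum_j q_jx_{ij}\Big)\le\sum_i p_if\Big(\sum_j q_jx_{ij}\Big)\le\sum_{i,j}p_iq_jf(x_{ij}).$$

*Merging.* Two members of an admissible family may be replaced by their sum. It suffices to take the two corresponding points equal.

*Subfamilies.* A nonempty subfamily $(p_i)_{i\in I}$ of an admissible family is admissible. Given $x_i\in D$ for $i\in I$, let $z$ be their barycentre with the weights $(p_i)_{i\in I}$. Since $D$ is convex, $z$ lies in $D$. Put $x_i=z$ for $i\notin I$. The barycentre of the whole family is again $z$, and we cancel $\sum_{i\notin I}p_if(z)$ from both sides of (2.1).

Now let $p,q\in P$. The product of $(1,p)$ and $(1,q)$ is $(1,p,q,pq)$. Hence $(1,pq)$, $(q,p)$ and $(1,p+q)$ are admissible, which proves assertion 1. Finally, $(p_1,\dots,p_n)$ is a subfamily of the product of the pairs $(1,p_i)$. This proves assertion 2. □

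The cancellation used for subfamilies is the device of [3]. Its probabilistic counterpart is von Neumann's method of obtaining a fair coin from a biased one [13].

To prove a converse, let $V$ be a real linear space with a basis $(\delta(x))_{x\in\mathbb R}$. For a semifield $P$, let $C_P$ be the set of all finite linear combinations, with nonnegative real coefficients, of the vectors

$$\Delta_\delta(a;x,y),\qquad a\in T(P),\quad x,y\in\mathbb R .$$

**Lemma 2.2.** *Let $P$ be a semifield, and let $b\in\,]0,1[$. Then $\Delta_\delta(b;0,1)\in C_P$ if and only if $b\in T(P)$.*

**Proof.** Only the necessity needs a proof. The set $T(P)$ is invariant under $a\mapsto1-a$, and the generators with $x=y$ vanish. So we may suppose that

$$(1-b)\delta(0)+b\delta(1)-\delta(b)=\sum_{j=1}^m\lambda_j\big[(1-a_j)\delta(x_j)+a_j\delta(y_j)-\delta(z_j)\big],\tag{2.2}$$

where $m\ge1$, $\lambda_j>0$, $a_j\in T(P)$, $x_j<y_j$ and $z_j=(1-a_j)x_j+a_jy_j$.

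Step 1. Let $E$ be the set of all the numbers $x_j,y_j,z_j$. If $x\in E$ differs from every $z_j$, then $\delta(x)$ has a positive coefficient on the right of (2.2), whence $x\in\{0,1\}$. This applies in particular to the smallest and the largest element of $E$. Therefore $\{0,b,1\}\subseteq E\subseteq[0,1]$, and every point of $E\setminus\{0,1\}$ is one of the $z_j$.

Step 2. Call a finite set $M\supseteq\{0,b,1\}$ *balanced* if for each $z\in M\setminus\{0,1\}$ there are numbers $p_{zx}\in P\cup\{0\}$, not all zero, such that

$$\sum_{x\in M\setminus\{z\}}p_{zx}(x-z)=0.\tag{2.3}$$

Such a relation necessarily has at least two nonzero coefficients. By Step 1, the set $E$ is balanced.

Suppose that $M$ is balanced and $u\in M\setminus\{0,b,1\}$. The number $p=\sum_{x\ne u}p_{ux}$ lies in $P$, and for every $z$ we have

$$u-z=\sum_{x\in M\setminus\{u\}}\frac{p_{ux}}{p}\,(x-z).$$

For $z\in M\setminus\{0,1,u\}$ we substitute this into (2.3). The term with $x=z$ vanishes, and we obtain

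$$\sum_{x\in M\setminus\{u,z\}}\Big(p_{zx}+\frac{p_{zu}\,p_{ux}}{p}\Big)(x-z)=0.$$

The new coefficients lie in $P\cup\{0\}$. They are not all zero, since $p_{zx}>0$ for some $x\ne u$. Thus $M\setminus\{u\}$ is balanced.

Step 3. By repeating Step 2 we find that $\{0,b,1\}$ is balanced. Hence $p_{b0}\,b=p_{b1}(1-b)$ with $p_{b0},p_{b1}\in P$, and so $b/(1-b)\in P$. □

Step 2 is the subtraction-free elimination of states known from the theory of finite Markov chains [8]. The lemma leads to our main example.

**Theorem 2.3.** *Let $Y=C[0,1]$, let $Y_+$ be the cone of nonnegative functions, and define $\varphi:\mathbb R\to Y$ by*

$$\varphi(x)(t)=e^{xt},\qquad t\in[0,1].$$

*Then for every semifield $P$ there is a pointed convex cone $K_P$ such that*

$$\operatorname{int}Y_+\subseteq K_P\subseteq Y_+\quad\text{and}\quad T_{K_P}(\varphi)=T(P).$$

**Proof.** Exponential functions with distinct exponents are linearly independent. So the linear mapping $\Phi:V\to Y$ given by $\Phi(\delta(x))=\varphi(x)$ is injective. Each function $\Delta_\varphi(a;x,y)$ is nonnegative, by the convexity of the exponential function, and it vanishes at $t=0$. In particular $\Phi(C_P)\subseteq Y_+$. Since $Y_++\operatorname{int}Y_+\subseteq\operatorname{int}Y_+$, the set

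$$K_P=\Phi(C_P)\cup\operatorname{int}Y_+$$

is a convex cone. It is pointed because it lies in $Y_+$, and it satisfies $T(P)\subseteq T_{K_P}(\varphi)$.

Conversely, let $b\in T_{K_P}(\varphi)$. The function $\Delta_\varphi(b;0,1)$ belongs to $K_P$ and has a zero, so it belongs to $\Phi(C_P)$. As $\Phi$ is injective, we get $\Delta_\delta(b;0,1)\in C_P$. Lemma 2.2 gives $b\in T(P)$. □

Together, Theorems 2.1 and 2.3 give the classification.

**Corollary 2.4.** *For a nonempty subset $T$ of $]0,1[$ the following assertions are equivalent:*

1. *$T=T_K(f)$ for some convex cone $K$ and some function $f$ on a convex domain.*
2. *$T=T_K(\varphi)$ for some convex cone $K$ in $Y=C[0,1]$ with $\operatorname{int}Y_+\subseteq K\subseteq Y_+$.*
3. *The set $\{a/(1-a)\mid a\in T\}$ is a semifield.*

**Remark 2.5.** The definitions in [1] use the epigraph $\{(x,y)\mid x\in D,\ y\in f(x)+K\}$ and allow more general sets $K$ and $D$.

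1. Replacing the cone by an arbitrary nonempty convex set $K$ gives no new parameter sets. Indeed, $(1-a)K+aK=K$, so the epigraph is stable under combinations with the weight $a$ exactly when all $\Delta_f(a;x_1,x_2)$ lie in the convex cone $\{y\mid y+K\subseteq K\}$.
2. The convexity of $D$ cannot be omitted. For the zero function on the dyadic rationals, the epigraph is stable under the weight $1/2$, but not under the weight $1/3$.

## 3. Implications Between Convexity Parameters

For $a\in\,]0,1[$ we denote by $\langle a\rangle$ the set of all $b\in\,]0,1[$ for which the implication

$$a\in T_K(f)\ \Rightarrow\ b\in T_K(f)$$

holds for all convex cones $K$ and all functions $f$ on convex domains. By Corollary 2.4 we have $\langle a\rangle=T(P_a)$, where $P_a$ is the smallest semifield containing $a/(1-a)$.

We shall use the following case of a theorem of G. Pólya [15]: if a real polynomial $u$ is positive on $]0,\infty[$, then $(1+t)^nu(t)$ has nonnegative coefficients for all large $n$.

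**Theorem 3.1.** *Let $a,b\in\,]0,1[$. Then the following assertions hold:*

1. *$b\in\langle a\rangle$ if and only if $b=\rho(a)$ for a rational function $\rho$ with rational coefficients that maps the whole interval $]0,1[$ into itself.*
2. *If $a$ is algebraic, then $b\in\langle a\rangle$ if and only if $b\in\mathbb Q(a)$ and $\sigma(b)\in\,]0,1[$ for every field embedding $\sigma:\mathbb Q(a)\to\mathbb R$ with $\sigma(a)\in\,]0,1[$.*

**Proof.** Put $r=a/(1-a)$. The semifield $P_a$ consists of the quotients $u(r)/v(r)$, where $u$ and $v$ are nonzero polynomials with nonnegative rational coefficients.

1\. Each such quotient $u/v$ is finite and positive on $]0,\infty[$. Conversely, let $\psi\in\mathbb Q(t)$ be finite and positive on $]0,\infty[$. In lowest terms, its numerator and denominator have no zeros there, so both may be taken positive. After multiplication by a power of $1+t$, both have nonnegative coefficients. Thus $P_a$ is the set of the values $\psi(r)$ of all such $\psi$. Conjugation by the bijection $t\mapsto t/(1-t)$ from $]0,1[$ onto $]0,\infty[$ gives assertion 1.

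2\. We have to show that

$$P_a=\{s\in\mathbb Q(r)\mid\sigma(s)>0\text{ for every real embedding }\sigma\text{ with }\sigma(r)>0\}.$$

The set on the right is a semifield containing $r$, so it contains $P_a$. Let $s$ be one of its elements. Write $s=u(r)$ with $u\in\mathbb Q[t]$, and let $m$ be the minimal polynomial of $r$. Since $m(0)\ne0$, the polynomial $u$ is positive at every zero of $m$ in $[0,\infty[$. Choose $k$ with $2k\deg m>\deg u$. The set

$$\{t\ge0\mid u(t)+m(t)^{2k}\le0\}$$

is compact and contains no zero of $m$. Hence, for a large integer $N$, the polynomial $u+Nm^{2k}$ is positive on $[0,\infty[$. Its value at $r$ is $s$, so $s\in P_a$ by the first part of the proof. □

The functions $\rho$ in assertion 1 are those for which a finite automaton can turn a coin of unknown bias $t$ into a coin of bias $\rho(t)$. This is a theorem of E. Mossel and Y. Peres [12, Theorem 1.1], and our use of Pólya's theorem follows theirs. Semifields contained in fields, and especially in number fields, were studied in [4] and [10], and we claim no novelty for the two algebraic descriptions of $P_a$. What is new is that they describe exactly the implications between convexity parameters.

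**Corollary 3.2.** *Let $a\in\,]0,1[$. Then $\langle a\rangle=\mathbb Q(a)\cap\,]0,1[$ if and only if $a$ is algebraic and is the only zero of its minimal polynomial in $]0,1[$.*

**Proof.** The sufficiency follows from assertion 2 of Theorem 3.1. If the condition fails, then there is an embedding $\sigma:\mathbb Q(a)\to\mathbb R$ with $\sigma(a)\in\,]0,1[$ and $\sigma(a)\ne a$. (For transcendental $a$, send $a$ to another transcendental number in $]0,1[$.) By assertion 1 of Theorem 3.1, $\sigma$ maps $\langle a\rangle$ into $]0,1[$. Choose a rational $q$ strictly between $a$ and $\sigma(a)$. Then $b=|a-q|$ lies in $\mathbb Q(a)\cap\,]0,1[$ and satisfies $\sigma(b)<0$. Thus $b\notin\langle a\rangle$. □

**Remark 3.3.** We give two examples.

1. Let
$$a_0=\frac{2+\sqrt2}{4},\qquad b_0=\frac{\sqrt2}{2}.$$
These numbers generate the same field, so for real-valued functions they are equivalent weights. For general cones we have $a_0=(1+b_0)/2\in\langle b_0\rangle$, but $b_0\notin\langle a_0\rangle$. Indeed, the conjugate of $a_0$ lies in $]0,1[$, while that of $b_0$ is negative.
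2. If $a\in\,]0,1/2[$ is transcendental, then $a/2\in\langle a\rangle$, but $2a\notin\langle a\rangle$. Indeed, $\rho(a)=2a$ forces $\rho(t)=2t$.

The set $\langle a\rangle$ also marks the limit of finite arguments, such as that of [3], for real-valued functions.

**Corollary 3.4.** *For $a,b\in\,]0,1[$ the following assertions are equivalent:*

1. *$b\in\langle a\rangle$.*
2. *There is a finite set $E\subseteq\mathbb R$ such that every $g:\mathbb R\to\mathbb R$ with $\Delta_g(a;x,y)\ge0$ for all $x,y\in E$ satisfies $\Delta_g(b;0,1)\ge0$.*

**Proof.** The functions $g:\mathbb R\to\mathbb R$ are the compositions of $\delta$ with the linear functionals on $V$. By Farkas' lemma, assertion 2 therefore means that $\Delta_\delta(b;0,1)$ lies in the convex cone $C$ generated by all the vectors $\Delta_\delta(a;x,y)$. Since $a\in T_C(\delta)$, this holds when $b\in\langle a\rangle$. The converse follows from $C\subseteq C_{P_a}$ and Lemma 2.2. □

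## 4. Cones with the Kuhn Property

We say that $K$ has the *Kuhn property* if every nearly $K$-convex function $f$ from a convex domain into $Y$ satisfies $T_K(f)=F\cap\,]0,1[$, where $F$ is the field generated by $T_K(f)$.

For $y,z\in Y$ we write $y\ll z$ if $ny\le z$ for every positive integer $n$. This relation is transitive. The cone $K$ is *Archimedean* if $y\ll z$ always implies $y\in-K$. A family $(w_q)_{q\in\mathbb Q}$ in $Y$ is called:

(a) a *dense chain* for $K$ if $w_q\notin-K$ for all $q$, and $w_q\ll w_r$ whenever $q<r$;

(b) a *positive dense chain* for $K$ if, in addition, $w_q\in K$ for all $q$.

We shall extract a dense chain from any failure of the Kuhn property. Two lemmas are needed. Note that for a semifield $P$ the set $R=P-P$ is a ring containing $P$ and $\mathbb Q$. Its field of fractions is the field generated by $P$, which is also the field generated by $T(P)$.

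**Lemma 4.1.** *Let $P$ be a semifield, let $d\in P-P$, and let $\varepsilon>0$. Then $d=u-v$ for some $u,v\in P$ with $\min\{u,v\}<\varepsilon$.*

**Proof.** For $d=0$ take $u=v$ rational and small. By symmetry we may now suppose that $d=p-q$ with $p,q\in P$ and $p>q$. The numbers $s_n=\sum_{i=0}^{n-1}p^iq^{n-1-i}$ lie in $P$, and

$$d=\frac{p^n}{s_n}-\frac{q^n}{s_n},\qquad \frac{q^n}{s_n}\le q\Big(\frac qp\Big)^{n-1}.$$

It remains to take $n$ large. □

For $g:[0,l]\to Y$ and $0\le t_1<t<t_2\le l$ we consider the difference of slopes

$$J(t_1,t,t_2)=\frac{g(t_2)-g(t)}{t_2-t}-\frac{g(t)-g(t_1)}{t-t_1}.$$

**Lemma 4.2.** *Let $P$ be a semifield, let $R=P-P$, and let $g:[0,l]\to Y$ satisfy $T(P)\subseteq T_K(g)$. Let $t_1<t<t_2$ be points of $R\cap[0,l]$, and let $h$ be a positive rational number with $t\pm h\in[0,l]$. Then*

$$J(t_1,t,t_2)+\varepsilon J(t-h,t,t+h)\in K\quad\text{for all }\varepsilon>0.\tag{4.1}$$

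**Proof.** Consider the hyperplane

$$H=\{(\alpha,\beta,u,v)\in\mathbb R^4\mid\alpha(t_1-t)+\beta(t_2-t)+(u-v)h=0\},$$

and put $H_+=H\cap\,]0,\infty[^4$. Let $M$ be the convex set of those points of $H$ for which

$$\alpha g(t_1)+\beta g(t_2)+ug(t+h)+vg(t-h)-(\alpha+\beta+u+v)g(t)\in K.$$

For weights in $H_+$ the barycentre of $t_1,t_2,t+h,t-h$ is $t$. So assertion 2 of Theorem 2.1 gives $H\cap P^4\subseteq M$.

We claim that $H\cap P^4$ is dense in $H_+$. Let $(\alpha,\beta,u,v)\in H_+$. Choose positive rationals $\alpha_n\to\alpha$, $\beta_n\to\beta$ and $c_n\to\min\{u,v\}$. The numbers

$$d_n=\frac{\alpha_n(t-t_1)-\beta_n(t_2-t)}{h}$$

belong to $R$ and tend to $u-v$. By Lemma 4.1 we can write $d_n=u_n-v_n$ with $u_n,v_n\in P$ and $\min\{u_n,v_n\}\to0$. The points $(\alpha_n,\beta_n,u_n+c_n,v_n+c_n)$ lie in $H\cap P^4$ and converge to $(\alpha,\beta,u,v)$. This proves the claim.

Thus $H_+$ is an open subset of $H$ contained in $\operatorname{cl}M$. In a finite-dimensional space a convex set and its closure have the same interior [16, Theorem 6.3]. Hence $H_+\subseteq M$. The point

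$$\Big(\frac1{t-t_1},\ \frac1{t_2-t},\ \frac\varepsilon h,\ \frac\varepsilon h\Big)\in H_+$$

gives (4.1). □

**Theorem 4.3.** *If $K$ does not have the Kuhn property, then there is a dense chain for $K$.*

**Proof.** Step 1. By Theorem 2.1 there are a function $f:D\to Y$, a semifield $P$ with $T_K(f)=T(P)$, a number $b\in\,]0,1[$ in the field of fractions of $R=P-P$, and points $x_1,x_2\in D$ such that $\Delta_f(b;x_1,x_2)\notin K$. Write $b=s/l$ with $s,l\in R$ and $0<s<l$, and define

$$g(t)=f\big((1-t/l)x_1+(t/l)x_2\big),\qquad t\in[0,l].$$

Then $T(P)\subseteq T_K(g)$. In particular, all rational numbers in $]0,1[$ are convexity parameters of $g$. Moreover,

$$J_0:=J(0,s,l)=\frac{l}{s(l-s)}\,\Delta_f(b;x_1,x_2)\notin K.\tag{4.2}$$

Step 2. Let $I$ be the set of rational numbers in $]0,\min\{s,l-s\}[$. For $q\in I$ put

$$G_q=J(s-q,s,s+q)=\frac{g(s+q)+g(s-q)-2g(s)}{q}.$$

Fix $q<r$ in $I$. The parameter $1/2$ gives $o\le G_q$. The parameter $q/r$ gives $g(s\pm q)-g(s)\le(q/r)[g(s\pm r)-g(s)]$. Therefore

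$$o\le G_q\le G_r.\tag{4.3}$$

Choose a rational $h$ with $0<h<\min\{q,r-q\}$, and set

$$S=J(s-q-h,s-q,s-q+h)+J(s+q-h,s+q,s+q+h).$$

Since (4.3) holds for every increasing pair in $I$, we have

$$S=\frac{(q+h)G_{q+h}+(q-h)G_{q-h}-2qG_q}{h}\le\frac{2q}{h}\,G_r.\tag{4.4}$$

Step 3. The slope of $g$ over an interval is the weighted mean of its slopes over two complementary subintervals. Splitting $[0,s]$ at $s-q$ and $[s,l]$ at $s+q$, we obtain

$$J_0-G_q=\frac{s-q}{s}\,J(0,s-q,s)+\frac{l-s-q}{l-s}\,J(s,s+q,l).$$

Both coefficients are positive, and the numbers $0$, $s$, $s\pm q$, $l$ lie in $R$. Lemma 4.2, applied to the two terms on the right, yields $J_0-G_q+\varepsilon S\in K$ for all $\varepsilon>0$. In view of (4.4) it follows that

$$J_0-G_q+\varepsilon G_r\in K\quad\text{for all }\varepsilon>0.\tag{4.5}$$

Step 4. Define $w_q=G_q-2J_0$ for $q\in I$. If $w_q\in-K$, then $o\le G_q\le2J_0$, contrary to (4.2). So $w_q\notin-K$. Let $q<r$. By (4.3) we have $w_q\le w_r$. For $n\ge2$, relations (4.3) and (4.5) give

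$$w_r-nw_q=2(n-1)\Big[J_0-G_q+\frac{G_r}{2(n-1)}\Big]+(n-2)G_q\in K.$$

Thus $w_q\ll w_r$. Since $I$ is order isomorphic to $\mathbb Q$, the proof is complete. □

For the applications of this theorem we record two standard facts about cones.

**Lemma 4.4.** *The following assertions hold:*

1. *If $y_0\in Y\setminus K$, then there is a convex cone $L\supseteq K$ with $y_0\notin L$ and $L\cup(-L)=Y$.*
2. *If $e_1\ll\dots\ll e_n$ lie in $K\setminus(-K)$, and if $\lambda_1,\dots,\lambda_n$ are real numbers with $\lambda_n>0$, then $\sum_i\lambda_ie_i\in K\setminus(-K)$. In particular, $e_1,\dots,e_n$ are linearly independent.*

**Proof.** 1. By Zorn's lemma there is a convex cone $L\supseteq K$ that is maximal among those omitting $y_0$. Suppose that neither $z$ nor $-z$ lies in $L$. By maximality, $y_0=k_1+\alpha z=k_2-\beta z$ with $k_1,k_2\in L$ and $\alpha,\beta>0$. Then $(\alpha+\beta)y_0=\beta k_1+\alpha k_2\in L$, a contradiction.

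2\. Choose a positive integer $N$ with $\sum_{i<n}|\lambda_i|\le N\lambda_n/2$. Since $o\le e_i\le e_n/N$ for $i<n$, we have $\lambda_ne_n/2\le\sum_i\lambda_ie_i$. The assertion follows. □

**Corollary 4.5.** *The convex cone $K$ has the Kuhn property in each of the following cases:*

1. *$K$ is Archimedean. This includes every closed convex cone, whether or not $Y$ is locally convex.*
2. *$K\setminus\{o\}$ is open.*
3. *$Y$ is finite-dimensional.*

**Proof.** By Theorem 4.3 it suffices to derive a contradiction from the existence of a dense chain $(w_q)$.

1\. The relations $w_0\ll w_1$ and $w_0\notin-K$ are impossible for an Archimedean cone. A closed cone is Archimedean, because $z/n-y\in K$ for all $n$ implies $-y\in\operatorname{cl}K$.

2\. From $w_1\ll w_2$ we get $-w_1\in\operatorname{cl}K$. We have $w_0\ne w_1$, since otherwise $2w_0\le w_0$ and $w_0\in-K$. Hence $w_1-w_0\in\operatorname{int}K$. It follows that $-w_0\in\operatorname{int}K+\operatorname{cl}K\subseteq K$, which is false.

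3\. Choose $L$ as in Lemma 4.4 for $y_0=-w_0$. For $q\ge0$ we have $w_q-w_0\in L$, so $w_q\notin-L$ and therefore $w_q\in L$. Assertion 2 of Lemma 4.4, applied to $L$, shows that the vectors $w_q$ with $q\ge0$ are linearly independent. This is impossible in a finite-dimensional space. □

For $Y=\mathbb R$ and $K=[0,\infty[$ we recover Kuhn's theorem. In the setting of Theorem 2.3, both $Y_+$ and $\{o\}\cup\operatorname{int}Y_+$ have the Kuhn property, although every semifield is attained by a cone between them.

## 5. A Characterization of Lattice Cones with the Kuhn Property

We now keep the cone fixed and construct the function. The first lemma rests on the known fact that a totally ordered real linear space of countable dimension has a lexicographic basis (see [5]). We include the short argument.

**Lemma 5.1.** *Let $(w_q)$ be a positive dense chain for $K$. Let $C$ be a convex cone in a real linear space $W$ of at most countable dimension, and let $y_0\in W\setminus C$. Then there is a linear mapping $A$ from $W$ into the linear span of $\{w_q\mid q<0\}$ such that $A(C)\subseteq K$ and $A(y_0)\notin K$.*

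**Proof.** By Lemma 4.4 we may enlarge $C$ so that $C\cup(-C)=W$. After passing to the quotient by $C\cap(-C)$, we may suppose that $C$ orders $W$ totally. In this proof the symbols $\le$ and $\ll$, when applied in $W$, refer to $C$.

Let $e_1\ll\dots\ll e_n$ be nonzero elements of $C$, and let $y$ lie outside their span. Changing its sign if necessary, we suppose that $y\in C$. Assume that $y$ is not $\ll$-comparable with some $e_i$. Then $\lambda=\sup\{t\ge0\mid te_i\le y\}$ is finite, and

$$(\lambda-\varepsilon)e_i\le y\le(\lambda+\varepsilon)e_i\quad\text{for all }\varepsilon>0.$$

Let $y'$ be that one of the vectors $\pm(y-\lambda e_i)$ which lies in $C$. Then $y'\ll e_j$ for all $j\ge i$. We replace $y$ by $y'$ and repeat. The index $i$ decreases at each step. So after finitely many steps we reach a nonzero element of $C$ that is comparable with all of $e_1,\dots,e_n$ and, together with them, spans the same subspace as $e_1,\dots,e_n,y$.

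Applying this procedure along a spanning sequence of $W$, we obtain a basis of $W$ that lies in $C$ and is totally ordered by $\ll$. Being at most countable, it admits a strictly increasing mapping $e\mapsto q(e)$ into the negative rationals. Define $A(e)=w_{q(e)}$. By assertion 2 of Lemma 4.4, a nonzero vector lies in $C$ exactly when its leading coefficient in this basis is positive, and $A$ maps every such vector into $K\setminus(-K)$. This gives $A(C)\subseteq K$. Applied to $-y_0$, it also gives $A(y_0)\notin K$. □

**Theorem 5.2.** *Suppose that there is a positive dense chain for $K$. Then for every countable semifield $P$ there is a function $f:\mathbb R\to Y$ with $T_K(f)=T(P)$.*

**Proof.** Let $(w_q)$ be the chain, and let $F$ be the countable field generated by $P$. Put

$$B=(F\cap\,]0,1[)\setminus T(P).$$

Let $W\subseteq V$ be the span of $\{\delta(x)\mid x\in F\}$, and let $C=C_P\cap W$. For $b\in B$, Lemma 2.2 shows that $\Delta_\delta(b;0,1)\in W\setminus C$. Let $A_b$ be a mapping given by Lemma 5.1 for this vector.

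The dimension of $\mathbb R$ over $F$ is infinite. Choose a basis of $\mathbb R$ over $F$ that contains $1$ and further, pairwise distinct, elements $\xi_b$ for $b\in B$. Let $\pi,\pi_b:\mathbb R\to F$ be the coordinate mappings belonging to $1$ and $\xi_b$. Define

$$f(x)=\pi(x)\,w_0+\sum_{b\in B}A_b\big(\delta(\pi_b(x))-\delta(0)\big).$$

For each $x$ only finitely many terms are nonzero. We examine three kinds of weights.

If $a\in T(P)$, then $a\in F$. The coordinate mappings are $F$-linear, so

$$\Delta_f(a;x,y)=\sum_{b\in B}A_b\big(\Delta_\delta(a;\pi_b(x),\pi_b(y))\big)\in K$$

for all $x,y\in\mathbb R$. Thus $a\in T_K(f)$.

If $b\in B$, then $\Delta_f(b;0,\xi_b)=A_b(\Delta_\delta(b;0,1))\notin K$. Thus $b\notin T_K(f)$.

Finally, let $c\in\,]0,1[\,\setminus F$. Then $c\ne\pi(c)$. The vector $\Delta_f(c;0,\pm1)$ is the sum of $\pm(c-\pi(c))w_0$ and a linear combination of vectors $w_q$ with $q<0$. For one of the two signs the coefficient of $w_0$ is negative, and then this vector lies outside $K$ by Lemma 4.4. Thus $c\notin T_K(f)$. □

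We call $K$ a *lattice cone* if it is pointed and makes $Y$ a vector lattice. For such cones the necessary condition of Theorem 4.3 and the sufficient condition of Theorem 5.2 coincide.

**Theorem 5.3.** *Let $K$ be a lattice cone. Then the following assertions are equivalent:*

1. *$K$ does not have the Kuhn property.*
2. *There is a dense chain for $K$.*
3. *There is a positive dense chain for $K$.*
4. *For every countable semifield $P$ there is an $f:\mathbb R\to Y$ with $T_K(f)=T(P)$.*
5. *There is an $f:\mathbb R\to Y$ with $(2+\sqrt2)/4\in T_K(f)$ and $\sqrt2/2\notin T_K(f)$.*

**Proof.** The implication 1. ⇒ 2. is Theorem 4.3. Let $(w_q)$ be a dense chain, and put $w_q^+=\sup\{w_q,o\}$. Since $w_q\notin-K$, we have $w_q^+\in K\setminus\{o\}$. Moreover, $nw_q\le w_r$ implies $nw_q^+\le w_r^+$. This proves 2. ⇒ 3. The implication 3. ⇒ 4. is Theorem 5.2. For 4. ⇒ 5. take $P=P_{a_0}$, with $a_0$ as in Remark 3.3. Finally, 5. ⇒ 1. holds because $\sqrt2/2\in\mathbb Q(a_0)$. □

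**Corollary 5.4.** *Every convex cone in $Y$ has the Kuhn property if and only if $Y$ is finite-dimensional.*

**Proof.** The sufficiency is part of Corollary 4.5. If $Y$ is infinite-dimensional, choose linearly independent vectors $w_q$, $q\in\mathbb Q$. Let $L$ consist of $o$ and of those linear combinations of the $w_q$ whose nonzero coefficient of largest index is positive. Then $L$ is a convex cone, and $(w_q)$ is a positive dense chain for it. Apply Theorem 5.2 with $P=P_{a_0}$. □

**Remark 5.5.** For a nonempty set $\Gamma\subseteq\mathbb R$, let $Y_\Gamma$ be the linear span of the functions $t^\gamma$, $\gamma\in\Gamma$, on $]0,\infty[$. Let $K$ be the cone of those functions in $Y_\Gamma$ that are nonnegative for all large $t$. The order is total, so $K$ is a lattice cone.

1. For nonzero $y,z\in K$ we have $y\ll z$ exactly when the largest exponent of $y$ is smaller than that of $z$. By Theorem 5.3, the Kuhn property holds if and only if $\Gamma$ has no subset order isomorphic to $\mathbb Q$. It holds for ordinary polynomials, although their cone is not Archimedean. It fails for polynomials with rational exponents.
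2. For $\Gamma=\mathbb R$ a function as in assertion 5 of Theorem 5.3 has a simple formula. Let $\sigma$ be the conjugation of $F=\mathbb Q(\sqrt2)$, let $\pi$ be an $F$-linear projection of $\mathbb R$ onto $F$, and put $f(x)=t^{\sigma(\pi(x))}$. Since $\sigma(a_0)\in\,]0,1[$, the exponent of $f((1-a_0)x+a_0y)$ lies strictly between those of $f(x)$ and $f(y)$, unless all three coincide. Hence $a_0\in T_K(f)$. But $\Delta_f(b_0;0,-1)=1-b_0+b_0t^{-1}-t^{b_0}$ is not in $K$.

**Remark 5.6.** The lattice hypothesis in Theorem 5.3 cannot be omitted, for either kind of chain.

1. For $P=P_{a_0}$ the cone $K_P$ of Theorem 2.3 lacks the Kuhn property. It has no positive dense chain, because it lies in the pointed Archimedean cone $Y_+$.
2. Let $Y$ have the basis $(w_q)_{q\in\mathbb Q}$, and let $L$ be as in the proof of Corollary 5.4. Let $K$ consist of those $\sum\lambda_qw_q\in L$ for which all the partial sums $\sum_{q\le t}\lambda_q$ and $\sum_{q<t}\lambda_q$ are nonpositive. Then $(w_q)$ is a dense chain for $K$. We show that $K$ nevertheless has the Kuhn property.

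   Let $f$ be nearly $K$-convex, let $F$ be the field generated by $T_K(f)$, fix $x_1,x_2\in D$, and put $d(c)=\Delta_f(c;x_1,x_2)$. By the scalar case of Corollary 4.5, each partial sum of $d(c)$ is a nonpositive convex function of $c\in F\cap\,]0,1[$, and hence is continuous there. So every coordinate of $d$ is continuous on $F\cap\,]0,1[$. It remains to show that $d(c)\in L$ on this set. For rational $c\in\,]0,1[$, the rational parameters of $f$ give
   $$o\le2\min\{c,1-c\}\,d(1/2)\le d(c)\le d(c)+d(1-c)\le2d(1/2).$$
   If $d(1/2)=o$, then $d(c)=o$. If $d(1/2)$ has the leading term $\kappa w_t$ with $\kappa>0$, then the coordinates of $d(c)$ beyond $t$ vanish, and its coordinate of index $t$ is at least $2\kappa\min\{c,1-c\}$. By continuity these conclusions extend to all $c\in F\cap\,]0,1[$. In both cases $d(c)\in L$.

For cones that are not lattice cones, Theorems 4.3 and 5.2 thus give a necessary and a sufficient condition for the failure of the Kuhn property, and we leave an exact condition open.
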